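# A SHORT ERROR ANALYSIS OF LEAST SQUARES SOLUTIONS BY MODIFIED GRAM–SCHMIDT

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A short proof is given of Björck's error bounds, with their original constants, for the least squares solution and residual computed by the modified Gram–Schmidt method. The assumptions are his: the $m\times n$ matrix $A$ has rank $n$, inner products are accumulated in double precision, and $mu$ and $n^{3/2}u\|A\|_E/\sigma_{\min}(A)$ lie below explicit thresholds, $u$ being the machine unit. The computed solution is compared with the vector whose residual is exactly orthogonal to the computed basis. This residual is fixed by every projection in the algorithm, so the rounding errors merely add. The proof needs no estimate of the loss of orthogonality, no equivalence with Householder's method and no general perturbation theorem.

*Key words:* Least squares, modified Gram–Schmidt, rounding errors.

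## 1. Introduction.

Consider a real $m\times n$ matrix $A=(a_1,\dots,a_n)$ of rank $n$ and a real vector $b$. The least squares solution $x$ and its residual $r$ are determined by

$$r=b-Ax,\qquad A^Tr=0. \tag{1.1}$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_E$ for the Frobenius norm, $\sigma$ for the smallest singular value of $A$ and $u$ for the machine unit. Put

$$K=\|A\|_E/\sigma,\quad M=\|b\|+\|A\|_E\|x\|,\quad f=1.9\,n^{1/2}(n+1),\quad \beta=1.8fuK .$$

Let $\bar x$ and $\bar r$ be computed by the modified Gram–Schmidt method, with double precision accumulation as specified in section 3. We shall prove that *if $\beta<1$, then for any order of the columns*

$$\|\bar r-r\|\le fu\left(\frac{0.79K}{\sqrt{1-\beta}}\,\|r\|+0.81M\right), \tag{1.2}$$

$$\sigma\|\bar x-x\|\le fu\left(\frac{0.24K}{1-\beta}\,\|r\|+\frac{M}{\sqrt{1-\beta}}\right). \tag{1.3}$$

This is the main result of Björck [1, (8.19)], except that an extra factor which he includes for the back-substitution has been removed. The right-hand sides are smaller than his bounds for the effect of relative perturbations $fu\approx2n^{3/2}u$ in the data, and this is how he summarizes the result.

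Two routes to such estimates are well established. In [1] the product of the computed projectors is expressed through two auxiliary bases. The loss of orthogonality is then estimated, and is used to bound the inverses occurring in a block formula for the errors.

The route now standard is due to Björck and Paige [2]; see also Higham [3, §§19.8, 20.3]. It starts from Sheffield's observation that the method is numerically equivalent to Householder triangularization of $A$ with $n$ zero rows placed on top. The error analysis of a product of reflections is applied to this larger matrix, and a CS decomposition removes the perturbation from the added rows. A perturbation theorem for least squares then turns the backward error into a forward error. There is also an early analysis by Kiełbasiński [4], which was not available to us for comparison.

The present proof follows a single vector through the algorithm. Let $Q$ be the computed basis, and define $z$ and $p$ by

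$$p=b-Az,\qquad Q^Tp=0. \tag{1.4}$$

The range of $Q$ is close to that of $A$, so $p$ is close to $r$. Each projection used by the algorithm fixes $p$ and does not increase distances, so $\bar r$ is close to $p$. The angles between the columns of $Q$ never enter. After the estimate for one rounded step, which both earlier routes also need, only the triangle and Cauchy–Schwarz inequalities are used.

The estimates of section 4, the relation $QR=A+E$ and the accumulation of errors through projectors of norm at most one come from [1], and are proved again here. Equations of the form (1.4) appear in the introduction of [1] as a motivation in exact arithmetic. Related in spirit is Ruhe's interpretation [6] of the method as a Gauss–Seidel sweep. Our contribution is the use of (1.4), with the computed $Q$, as the point of comparison in the error analysis. The proof ends in section 7, and section 8 contains two supplements.

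## 2. The algorithm.

We treat $b$ as an extra column $a_{n+1}$ and start from $a_j^{(1)}=a_j$. Step $k$, for $k=1,\dots,n$, sets $q_k'=a_k^{(k)}$ and computes, for $k<j\le n+1$,

$$d_k=\mathrm{fl}_2(q_k'^{\,T}q_k'),\quad r_{kj}'=\mathrm{fl}_2(q_k'^{\,T}a_j^{(k)}/d_k),\quad a_j^{(k+1)}=\mathrm{fl}(a_j^{(k)}-r_{kj}'q_k'). \tag{2.1}$$

If $q_k'=0$, the multipliers are set to zero and the columns are left unchanged. Writing $b^{(k)}=a_{n+1}^{(k)}$, the output is

$$\bar r=b^{(n+1)},\qquad \bar x_k=\mathrm{fl}_2\Big(r_{k,n+1}'-\sum_{j=k+1}^n r_{kj}'\bar x_j\Big),\quad k=n,\dots,1. \tag{2.2}$$

In particular $\bar x_n=r'_{n,n+1}$ exactly.

A run with column interchanges is a run without interchanges on a permuted matrix. Our bounds are invariant under such permutations, so pivoting needs no further attention.

## 3. Assumptions and notation for the error analysis.

The arithmetic is that of Wilkinson [7], as used in [1]. Each single precision operation, and each rounding to single precision, has relative error at most $u$. In $\mathrm{fl}_2$ an inner product $v^Tw$ of length at most $m$ is accumulated with error at most $1.59mu^2|v|^T|w|$ and then rounded once. For $r'_{kj}$ the division precedes this rounding. As in [1, (4.10)], we assume throughout that

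$$m\ge2,\qquad 2.12(m+1)u<0.01. \tag{3.1}$$

Hence $u<0.0016$, $nu<0.005$, and the accumulation error is at most $0.0075u|v|^T|w|$.

For the analysis we normalize the computed quantities exactly:

$$r_{kk}=\|q_k'\|,\quad q_k=q_k'/r_{kk},\quad r_{kj}=r_{kk}r_{kj}'\ \ (j>k),\quad y_k=r_{k,n+1},$$

with $q_k=0$ if $q_k'=0$. Let $Q=(q_1,\dots,q_n)$, let $R=(r_{kj})$ be upper triangular of order $n$, and put

$$P_k=I-q_kq_k^T,\qquad a_k^{(k+1)}=0 .$$

Each $P_k$ is an orthogonal projector, so $\|P_k\|\le1$.

Errors will be measured by

$$N(v)=\|b\|+\sum_{j=1}^n\|a_j\|\,|v_j|,\qquad \theta=1.5(n-1)uK,\qquad \gamma=3.25\,nuK .$$

The Cauchy–Schwarz inequality gives

$$\sum_{j=1}^n\|a_j\|\,|v_j|\le\|A\|_E\|v\|\le K\|Av\|. \tag{3.2}$$

Thus $N(x)\le M$, and for all $v,v'\in\mathbb R^n$

$$N(v)\le N(v')+K\|A(v-v')\|. \tag{3.3}$$

## 4. Errors in one step.

A step can be regarded either as a subtraction or as a projection. For $k\le j\le n+1$ define the corresponding errors by

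$$a_j^{(k+1)}=a_j^{(k)}-r_{kj}q_k+\delta_j^{(k)}=P_ka_j^{(k)}+\eta_j^{(k)}. \tag{4.1}$$

Both vanish if $j=k$ or $q_k=0$. We shall show that

$$\|\delta_j^{(k)}\|\le1.45u\|a_j\|,\qquad \|\eta_j^{(k)}\|\le3.25u\|a_j\|,\qquad |r_{kj}|\le1.1\|a_j\|. \tag{4.2}$$

Let $j>k$ and $q_k\ne0$. Drop the indices, and write $a=a_j^{(k)}$ and $\rho=r_{kj}$. The error model is homogeneous, so we may take $\|a\|=1$. Then $c=q^Ta$ and $s=\|Pa\|$ satisfy $c^2+s^2=1$. The multiplier has the form

$$\rho=(c+\tau_1)\,\frac{1+\varepsilon_1}{(1+\tau_2)(1+\varepsilon_2)},\qquad |\varepsilon_i|\le u,\quad|\tau_i|\le0.0075u .$$

The fraction differs from 1 by at most $2.011u$, whence

$$|\rho-c|\le(2|c|+0.02)u. \tag{4.3}$$

Each component of the update involves one multiplication and one subtraction. Therefore

$$\|\delta\|\le u\|a-\rho q\|+u(1+u)|\rho|\le(s+|c|+0.01)u\le1.425u ,$$

where we used $\|a-\rho q\|\le s+|\rho-c|$, (4.3) and $s+|c|\le\sqrt2$. Since $\eta=\delta-(\rho-c)q$ and $s+3|c|\le\sqrt{10}$,

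$$\|\eta\|\le(s+3|c|+0.03)u\le3.193u. \tag{4.4}$$

A step thus lengthens a column by a factor of at most $1+3.2u$, and

$$\|a_j^{(k)}\|\le e^{3.2nu}\|a_j\|\le1.017\|a_j\|. \tag{4.5}$$

Restoring the scale gives (4.2).

## 5. Errors in the factorization and the back-substitution.

Adding the first form of (4.1) over $k=1,\dots,j$ shows that $QR=A+E$, where the columns of $E$ satisfy

$$e_j=\sum_{k<j}\delta_j^{(k)},\qquad\|e_j\|\le1.5(n-1)u\|a_j\|. \tag{5.1}$$

By (3.2),

$$\|Ev\|\le\theta\|Av\|\quad\text{for all }v. \tag{5.2}$$

For any $v\in\mathbb R^n$ we now form the residual at stage $k$,

$$w_k(v)=b^{(k)}-\sum_{j=k}^n v_ja_j^{(k)} .$$

*Whatever $v$ is, this sequence starts at $w_1(v)=b-Av$ and ends at $w_{n+1}(v)=\bar r$.*

LEMMA 5.1. *For $k=1,\dots,n$ and every $v$,*

$$\|w_{k+1}(v)-P_kw_k(v)\|\le3.25uN(v). \tag{5.3}$$

*For the computed solution,*

$$\|w_{k+1}(\bar x)-w_k(\bar x)\|\le1.5uN(\bar x). \tag{5.4}$$

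*Proof.* Since $a_k^{(k+1)}=0$, the vector in (5.3) equals $\eta_{n+1}^{(k)}-\sum_{j=k+1}^nv_j\eta_j^{(k)}$, and (4.2) applies. Likewise the vector in (5.4) equals

$$\Big(\delta_{n+1}^{(k)}-\sum_{j=k+1}^n\bar x_j\delta_j^{(k)}\Big)-(y-R\bar x)_k\,q_k .$$

Put $T=\|b\|+\sum_{j=k+1}^n\|a_j\||\bar x_j|$. The first term has norm at most $1.45uT$. For the second, multiplying (2.2) by $r_{kk}$ and using (4.2) gives

$$|(y-R\bar x)_k|\le\frac{u}{1-u}\,r_{kk}|\bar x_k|+0.0075u\Big(|y_k|+\sum_{j=k+1}^n|r_{kj}\bar x_j|\Big)\le1.5u\|a_k\||\bar x_k|+0.05uT .$$

The sum of the two bounds is at most $1.5uN(\bar x)$. ∎

## 6. A residual fixed by all the projections.

LEMMA 6.1. *If $\theta<1$, then $Q^TA$ is non-singular, so that (1.4) has a unique solution, and*

$$\|p-r\|=\|A(z-x)\|\le\frac{\theta}{1-\theta}\,\|r\|. \tag{6.1}$$

*Proof.* A vector orthogonal to all the $q_k$ is orthogonal to the range of $A+E=QR$. If $Q^TAv=0$, we therefore have $\|Av\|^2=-(Av)^TEv\le\theta\|Av\|^2$, which forces $v=0$.

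Now take $v=z-x$, so that $p=r-Av$. From $r^TAv=0$ and $p^T(A+E)v=0$ we obtain

$$\|Av\|^2=-p^TAv=p^TEv\le(\|r\|+\|Av\|)\,\theta\|Av\| ,$$

and (6.1) follows. ∎

## 7. Errors in the solution and the residual.

THEOREM. *Let $A$ have rank $n$, let the arithmetic be as in section 3, and suppose that $\theta<1$. Then*

$$\|\bar r-r\|\le\Delta:=\frac{(1+\gamma)\,\theta}{1-\theta}\,\|r\|+3.25\,nuN(x), \tag{7.1}$$

$$\sigma\|\bar x-x\|\le\|A(\bar x-x)\|\le\frac{\Delta+1.5(n-1)uN(x)}{1-\theta}. \tag{7.2}$$

*Proof.* We have $P_kp=p$ for every $k$. Hence (5.3) gives

$$\|w_{k+1}(z)-p\|\le\|P_k(w_k(z)-p)\|+3.25uN(z)\le\|w_k(z)-p\|+3.25uN(z).$$

Since $w_1(z)=p$ and $w_{n+1}(z)=\bar r$, it follows that

$$\|\bar r-p\|\le3.25\,nuN(z). \tag{7.3}$$

By (3.3) the right-hand side is at most $3.25nuN(x)+\gamma\|p-r\|$. Adding $\|p-r\|$ and applying (6.1) proves (7.1).

The vector $w_n(\bar x)=b^{(n)}-y_nq_n$ is what $\bar r$ would be if the last update were exact. By (4.3) and (4.5) it too lies within $3.25uN(z)$ of $P_nb^{(n)}=P_nw_n(z)$. Thus (7.3) and (7.1) also hold with $w_n(\bar x)$ in place of $\bar r$. Using (5.4) for $k<n$ and then (3.3), we get

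$$\begin{aligned}\|A(\bar x-x)\|=\|w_1(\bar x)-r\|&\le\Delta+1.5(n-1)uN(\bar x)\\&\le\Delta+1.5(n-1)uN(x)+\theta\|A(\bar x-x)\| ,\end{aligned}$$

which is (7.2). ∎

It remains to compare constants.

COROLLARY. *If $A$ has rank $n$, the arithmetic is as in section 3, and $\beta<1$, then (1.2) and (1.3) hold.*

*Proof.* For $n\ge2$ we have

$$1.5(n-1)\le0.24f,\qquad3.25n\le0.81f,\qquad3.25n+1.5(n-1)\le f. \tag{7.4}$$

The first holds because $(n-1)/(n^{1/2}(n+1))$ takes its largest value over the positive integers, $0.3$, at $n=4$. As $f/n$ is increasing, the second need only be checked for $n=2$. The third is checked directly for $n=2,3$, and follows from $f\ge4.75n$ for $n\ge4$.

Since $\beta=1.8fuK$, (7.4) gives $\theta\le0.14\beta$ and $\gamma\le0.45\beta$. Consequently

$$\frac{1+\gamma}{1-\theta}\le2,\qquad\frac1{1-\theta}\le\frac1{\sqrt{1-\beta}},\qquad\frac{1+\gamma}{(1-\theta)^2}\le\frac1{1-\gamma-2\theta}\le\frac1{1-\beta}.$$

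Inserting these bounds, (7.4) and $N(x)\le M$ in the theorem gives (1.2) and (1.3).

For $n=1$ we have $\theta=0$ and $f=3.8$, so (7.2) implies (1.3). Moreover $r=P_1b$ and $|q_1^Tb|=\|A\|_E\|x\|$, so the first inequality in (4.4) gives $\|\bar r-r\|\le3uM\le0.81fuM$. ∎

In [1] the number $f$ is multiplied by $\|(I+R^{-1}\delta R)^{-1}\|$, where $\delta R$ is the backward error of the back-substitution. As $\bar x_n$ is exact, the last row of $\delta R$ is zero and this factor is at least 1. The corollary therefore contains [1, (8.19)].

## 8. Backward error and orthogonality.

We add two estimates of known type, neither of which was used above. The first is backward stability of $\bar x$, obtained in [2] from the Householder equivalence. *If $\gamma<1$, then $\bar x$ is an exact least squares solution for data $A+\delta A$, $b+\delta b$ with*

$$\|\delta a_j\|\le\frac{5nu}{1-\gamma}\,\|a_j\|\quad(1\le j\le n),\qquad\|\delta b\|\le\frac{5nu}{1-\gamma}\,\|b\|. \tag{8.1}$$

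We may assume $b\ne0$. Since $\theta\le\gamma<1$, we can combine (5.4), (7.3) and (3.3) to get

$$\|A(z-\bar x)\|=\|w_1(\bar x)-p\|\le4.75\,nuN(\bar x)+\gamma\|A(z-\bar x)\| .$$

Let $\Pi$ be the orthogonal projector on the range of $Q$, and put

$$h=\Pi(b-A\bar x)/N(\bar x)=\Pi A(z-\bar x)/N(\bar x).$$

Then $\|h\|\le4.75nu/(1-\gamma)$. We distribute $h$ over the data in the manner of Rigal and Gaches [5]:

$$\delta a_j=(\Pi-I)a_j+\operatorname{sign}(\bar x_j)\|a_j\|h,\qquad\delta b=-\|b\|h .$$

The columns of $A+\delta A$ lie in the range of $Q$, and $b+\delta b-(A+\delta A)\bar x=(I-\Pi)b$ is orthogonal to them. So $\bar x$ is a least squares solution. The two terms of $\delta a_j$ are orthogonal, and the first equals $(I-\Pi)e_j$. Now (8.1) follows from (5.1) and $1.5^2+4.75^2<5^2$.

The second estimate is [1, (6.14)]. *If $\beta<1$, then*

$$\|I-Q^TQ\|\le\frac{1.74\,n^{1/2}(n+1)\,uK}{\sqrt{1-\beta}}. \tag{8.2}$$

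We follow [1] as far as (8.3), and then avoid its estimate of $R^{-1}$. By Lemma 6.1 no $q_k$ is zero. Hence $R$ is non-singular and $Q^TQ=I+U+U^T$ with $U$ strictly upper triangular. For $i<j$, (4.1) gives

$$(UR)_{ij}=q_i^T\sum_{k=i+1}^jr_{kj}q_k=q_i^T\Big(\eta_j^{(i)}+\sum_{k=i+1}^{j-1}\delta_j^{(k)}\Big),$$

which has modulus at most $(1.75+1.5(j-i))u\|a_j\|$. The other entries vanish. Since

$$\sum_{l=1}^{n-1}(1.75+1.5l)^2=\tfrac34n(n+1)^2+\tfrac1{16}(n-49)\le0.87^2\,n(n+1)^2,$$

we obtain

$$\|UR\|_E\le\mu\sigma,\qquad\mu=0.87\,n^{1/2}(n+1)uK. \tag{8.3}$$

By (5.2), $\|URv\|\le\mu\|Av\|\le\mu\|QRv\|/(1-\theta)$ for all $v$. As $\|Q\|^2\le1+2\|U\|$, this yields

$$(1-\theta)\|U\|\le\mu\|Q\|\le\mu(1+\|U\|).$$

Finally $\theta+\mu\le0.14\beta+0.26\beta<\beta/2$. Thus $2\|U\|\le2\mu/(1-\beta/2)$, which implies (8.2).

## 9. Conclusions.

The accuracy of the modified Gram–Schmidt solution follows from two facts. The computed vectors span nearly the range of $A$, and each step acts on the right-hand side and on all remaining columns as nearly the same orthogonal projection. These facts give Björck's bounds with their constants. The theorem of section 7 is somewhat stronger, since its coefficients and its hypothesis involve $n$ in place of $n^{3/2}$.

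We have treated double precision accumulation, the case for which [1, (8.19)] is stated. The Householder equivalence remains useful for other purposes. It shows, for example, that $R$ is the exact triangular factor of a nearby matrix without any restriction on $K$, which is not proved here.
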